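\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathbf{SE}_2(3)}
\newcommand{\se}{\mathfrak{se}_2(3)}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\vecL}{\mathbb{L}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\At}{\mathbf{A}_t}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Ups}{\bm{\Upsilon}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}

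\title{A Short Proof of Local Stability of the Equivariant Filter for Biased Inertial Navigation under Uniform Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inertial navigation filter has to estimate the biases of its sensors along with attitude, position and velocity. Fornasier, Ng, Mahony and Weiss found a symmetry that covers all of these states, and derived an Equivariant Filter (EqF) from it. They showed that the filter is locally exponentially stable for noise-free data, bounded and uniformly positive gains, and a uniformly observable linearization. Their argument quotes the classical upper and lower bounds for the Riccati equation. In this paper, we prove the theorem from a single differential identity, with no Riccati theory and no uniform lower bound on the Riccati matrix. Short proofs of the equivariance of the system and of its lift are included. We also show that the observability hypothesis holds automatically when the true position, velocity and bias-corrected inputs are bounded.
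\end{abstract}

\section{Introduction}

Autonomous vehicles commonly estimate their motion with a variant of the Extended Kalman Filter (EKF). Geometric variants, such as the Invariant EKF~\cite{iekf} and the Equivariant Filter (EqF)~\cite{eqf}, use a symmetry to select the error that is linearized. For inertial navigation with biased inputs, Fornasier, Ng, Mahony and Weiss~\cite{source} proved that the system, extended by a virtual velocity and its bias, is equivariant under $\SE\ltimes\se$ and has an equivariant lift. Their analysis ends with the theorem that the resulting EqF is locally exponentially stable under uniform observability. Later work~\cite{symmetries,thesis} put the kinematics into a convenient matrix form and analyzed the linearization error.

Stability proofs for such filters follow a common plan. The Riccati matrix $\Sig$ is bounded above and below, so that the function $\eps^\top\Sig^{-1}\eps$ of the error $\eps$ is comparable to $|\eps|^2$, and then Lyapunov's method is applied. Most of the work lies in the two bounds. The proof in~\cite{source} takes them from Bucy~\cite{bucy}, and analyses of Riccati observers rely on them as well~\cite{hamel,melis}. They are delicate: one widely used inequality of this kind was shown to be false, and was repaired, by Pengov, Richard and Vivalda~\cite{pengov}. Krener~\cite{krener}, building on~\cite{baras}, derives both bounds for systems in observable form from two optimal control problems and a high-gain construction.

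In this paper, we give a shorter route to the stability theorem of~\cite{source}, based on two observations. First, the lower bound can be omitted. If the dissipation is measured by $z=\Sig^{-1}\eps$ instead of $\eps$, every estimate needs only an upper bound on $\Sig$. Second, that upper bound follows from the formula for the derivative of the Lyapunov function, evaluated along a different curve. The proof thus consists of one identity used twice, and it needs only elementary facts about differential equations. We also verify that the linearization remainder is uniform in time, a step left implicit in~\cite{source}.

The identity itself is classical. It underlies minimum-energy filtering~\cite{mortensen}, and the second curve solves the backward equation of the Rauch--Tung--Striebel smoother~\cite{rts}. Our contribution is the reduction of the whole proof to this identity. For completeness we also prove the two geometric theorems of~\cite{source} in a few lines each. There we use the matrix form of~\cite{symmetries}, and the idea of Mahony and Trumpf~\cite[Lemma~4.6]{mahony} that on a group the lift inherits equivariance from the system. Theorems~\ref{th:equi}, \ref{th:lift} and~\ref{th:stab} carry the same numbers as in~\cite{source}.

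\section{Preliminaries}

Elements of the group $\SE$ and of its Lie algebra $\se$ are the $5\times5$ matrices
\begin{equation*}
T=\begin{bmatrix}\mathbf{R}&\bm p&\bm v\\0&1&0\\0&0&1\end{bmatrix},\qquad
(\bm\omega,\bm\nu,\bm a)^\wedge=\begin{bmatrix}\bm\omega^\times&\bm\nu&\bm a\\0&0&0\\0&0&0\end{bmatrix},
\end{equation*}
where $\mathbf{R}$ is a rotation and $\bm\omega^\times$ is the matrix of the cross product with $\bm\omega$. The inverse of $\wedge:\R^9\to\se$ is written $\vee$. Brackets are matrix commutators, and $\mathbf{ad}^\vee_\eta$ is the matrix of $x\mapsto[\eta,x^\wedge]^\vee$. The norm $|\cdot|$ is Euclidean.

On a Lie group, $\Ad_X$ is the differential at the identity of $Y\mapsto XYX^{-1}$. A right action $\phi$ obeys $\phi(X,\phi(Y,\xi))=\phi(YX,\xi)$, with the identity acting trivially. We write $\phi_X(\xi)=\phi_\xi(X)=\phi(X,\xi)$, and $\td\phi_\xi$ is always taken at the identity.

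\section{Biased Inertial Navigation System}

The extended system of~\cite{source} is
\begin{align*}
\dot{\mathbf{R}}&=\mathbf{R}(\bm\omega-\bm b_\omega)^\times, &
\dot{\bm p}&=\mathbf{R}(\bm\nu-\bm b_\nu)+\bm v,\\
\dot{\bm v}&=\mathbf{R}(\bm a-\bm b_a)+\bm g, &
\dot b&=\tau .
\end{align*}
Here $\bm\omega$ and $\bm a$ are the inertial measurements, $\bm\nu$ is a virtual velocity input, $\bm g$ is gravity, and $b=(\bm b_\omega,\bm b_\nu,\bm b_a)^\wedge$ collects the biases. Put $w=(\bm\omega,\bm\nu,\bm a)^\wedge$ and $g=(0,0,\bm g)^\wedge$. The state is $\xi=(T,b)\in\calM=\SE\times\se$, the input is $u=(w,g,\tau)\in\vecL=\se^3$, and the measured output is $y=T$. All signals are noise-free.

Following~\cite{symmetries}, let $N$ be the $5\times5$ matrix whose only nonzero entry is a $1$ in position $(5,4)$, and set $D=g-N$. The drift term of~\cite{source} is
\begin{equation}\label{eq:drift}
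f^0_1(T)=(0,\bm v,0)^\wedge=TN-NT=TNT^{-1}-N .
\end{equation}
The last equality holds because right multiplication by an element of $\SE$ does not change $(0,\bm v,0)^\wedge$. The system, drift included, is therefore
\begin{equation}\label{eq:sys}
\dot\xi=f(\xi,u)=\big(T(w+N-b)+DT,\ \tau\big).
\end{equation}

\section{Symmetry of the Biased Inertial Navigation System}

\subsection{The Semi-direct Product Group}

Let $\grpG=\SE\ltimes\se$, with product $(B,a')(A,a)=(BA,\,a'+BaB^{-1})$. For $X=(A,a)\in\grpG$ and any $5\times5$ matrix $Z$, put
\begin{equation*}
Z^X=A^{-1}(Z-a)A .
\end{equation*}
The symmetry applies this one affine map to both $b$ and $w+N$. The shift $a$ then cancels in their difference, which is all that enters~\eqref{eq:sys}. The proofs are collected after the conclusion.

\subsection{Equivariance}

\begin{lemma}\label{lem:phi}
The formula $\phi_X(\xi)=(TA,\,b^X)$ defines a transitive right action of $\grpG$ on $\calM$.
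\end{lemma}

\begin{lemma}\label{lem:psi}
The formula
\begin{equation*}
\psi_X(u)=\big((w+N)^X-N,\ g,\ A^{-1}\tau A\big)
\end{equation*}
defines a right action of $\grpG$ on $\vecL$.
\end{lemma}

By~\eqref{eq:drift}, the first component of $\psi_X(u)$ equals $\Ad_{A^{-1}}[w-a]+f^0_1(A^{-1})\in\se$, so these are the actions of~\cite{source}. The output transforms as $y\mapsto yA$.

\begin{theorem}\label{th:equi}
The system~\eqref{eq:sys} is equivariant: for all $X\in\grpG$, $\xi\in\calM$ and $u\in\vecL$,
\begin{equation*}
\td\phi_X[f(\xi,u)]=f(\phi_X(\xi),\psi_X(u)).
\end{equation*}
\end{theorem}

\section{Lifted System}

A lift is a map $\Lambda$ from $\calM\times\vecL$ to the Lie algebra of $\grpG$ with $\td\phi_\xi[\Lambda(\xi,u)]=f(\xi,u)$.

\begin{theorem}\label{th:lift}
The system~\eqref{eq:sys} has exactly one lift $\Lambda=(\Lambda_1,\Lambda_2)$, namely
\begin{align*}
\Lambda_1&=w-b+T^{-1}gT+T^{-1}f^0_1(T),\\
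\Lambda_2&=[b,\Lambda_1]-\tau .
\end{align*}
It is equivariant: $\Lambda(\phi_X(\xi),\psi_X(u))=\Ad_{X^{-1}}\Lambda(\xi,u)$.
\end{theorem}

\section{Equivariant Filter Design}

From now on gravity is constant, while $w$, $\tau$ and the symmetric gain matrices $\Pm$, $\Qm$ are piecewise continuous functions of $t\ge0$.

\subsection{Equivariant Filter ODEs}

The filter state is $\hat X=(\hat A,\hat a)\in\grpG$. Put
\begin{equation*}
\eta=\hat A(w+N)\hat A^{-1}+\hat a+D\in\se .
\end{equation*}
Thus $\eta=w_0+g$, where $w_0$ is the first component of the origin input $\psi_{\hat X^{-1}}(u)$. The matrices called $\mathbf{A}^0_t$ and $\mathbf{C}^0$ in~\cite{source} are
\begin{equation*}
\At=\begin{bmatrix}\Ups&-I\\0&\mathbf{ad}^\vee_\eta\end{bmatrix},\qquad
\Cm=\begin{bmatrix}I&0\end{bmatrix},
\end{equation*}
where $\Ups(\bm\omega,\bm\nu,\bm a)=(0,\bm a,\bm g\times\bm\omega)$, or equivalently $\Ups x=[D,x^\wedge]^\vee$. In this notation the filter~\cite[Equ.~(27)]{source} reads
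\begin{subequations}\label{eq:filter}
\begin{align}
&\dot{\hat A}=(\eta+\Delta_1)\hat A,\\
&\dot{\hat a}=[\eta+\Delta_1,\hat a]-\hat A\tau\hat A^{-1}+\Delta_2,\\
&(\Delta_1^\vee,-\Delta_2^\vee)=\Sig\Cm^\top\Qm^{-1}\log(y\hat A^{-1})^\vee,\label{eq:inn}\\
&\dot\Sig=\At\Sig+\Sig\At^\top+\Pm-\Sig\Cm^\top\Qm^{-1}\Cm\Sig,\label{eq:ric}
\end{align}
\end{subequations}
with $\hat X(0)=(I,0)$ and $\Sig(0)=\Sig_0$ symmetric.

\subsection{Error Dynamics}

The error and its local coordinates about $\xi_0=(I,0)$ are
\begin{align*}
e&=(e_1,e_2)=\phi_{\hat X^{-1}}(\xi)=(T\hat A^{-1},\ \hat Ab\hat A^{-1}+\hat a),\\
\eps&=(\eps_1,\eps_2)=(\log(e_1)^\vee,\ e_2^\vee)\in\R^{18}.
\end{align*}
The chart is valid for $|\eps_1|<\pi$. We work in the smaller neighbourhood $\calU=\{|\eps|<1\}$.

\begin{lemma}\label{lem:err}
There is a constant $c\ge1$, depending only on $\bm g$, such that while $e\in\calU$,
\begin{equation}\label{eq:err}
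\begin{gathered}
\dot\eps=(\At-\Sig\Cm^\top\Qm^{-1}\Cm)\eps+r,\\
|r|\le c\,|\eps|\,(|\eps|+|\Delta_1^\vee|).
\end{gathered}
\end{equation}
\end{lemma}

\section{Stability Analysis}

Let $[0,t_*)$ be the maximal interval on which the solution of~\eqref{eq:filter} exists with $e\in\calU$. Since $\At$ depends on the observer trajectory, we make the constants in the hypotheses explicit. Fix $k\ge1$ and $\ell>0$. As in the proof in~\cite{source}, the gains are bounded and uniformly positive:
\begin{equation}\label{eq:gains}
k^{-1}I\le\Pm,\ \Qm,\ \Sig_0\le kI .
\end{equation}
Call a solution of $\dot x=\At x$ a \emph{free solution}. The pair $(\At,\Cm)$ is \emph{uniformly observable} with constants $k,\ell$ if every free solution satisfies
\begin{subequations}\label{eq:uo}
\begin{align}
|x(s)|^2&\le k^2\int_s^{s+\ell}|\Cm x(t)|^2\,\td t,\label{eq:gram}\\
|x(t)|&\le k\,|x(s)|\qquad(s\le t\le s+\ell),\label{eq:growth}
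\end{align}
\end{subequations}
whenever the times involved lie in $[0,t_*)$.

\begin{theorem}\label{th:stab}
There are $\varrho,\kappa,\lambda>0$, depending only on $k$, $\ell$ and $\bm g$, with the following property. If the observer~\eqref{eq:filter} satisfies \eqref{eq:gains} and~\eqref{eq:uo}, and $|\eps(0)|<\varrho$, then it is defined for all time and
\begin{equation*}
|\eps(t)|\le\kappa\exp(-\lambda t)\,|\eps(0)|\qquad(t\ge0).
\end{equation*}
\end{theorem}

The two remarks and the corollary below are complements, and play no part in the proof of the theorem.

\begin{remark}\label{rem:def}
Uniform observability is not defined in~\cite{source}. Both standard definitions (see~\cite{hamel,abi}) require the Gramian lower bound~\eqref{eq:gram} on $[0,\infty)$. One adds that $\At$ is bounded, and the other that the Gramian is bounded above. For this system each implies~\eqref{eq:growth} after enlarging $k$, so Theorem~\ref{th:stab} covers both.
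\end{remark}

\begin{remark}\label{rem:unif}
With a larger $\kappa$, the same hypotheses give $|\eps(t)|\le\kappa\exp(-\lambda(t-t_0))|\eps(t_0)|$ for all $t\ge t_0\ge0$.
\end{remark}

\begin{corollary}\label{cor:bounded}
Assume~\eqref{eq:gains}, and suppose that $\dot TT^{-1}$ is bounded along the true trajectory, as it is when $\bm p$, $\bm v$ and $w-b$ are bounded. Then Theorem~\ref{th:stab} holds without hypothesis~\eqref{eq:uo}, with constants that depend only on $k$, $\bm g$ and this bound.
\end{corollary}

\section{Conclusion}

Under uniform observability and with bounded, uniformly positive gains, local exponential stability of the noise-free EqF of~\cite{source} follows from differentiating $x^\top\Sig^{-1}x$ along two curves. The first bounds the Riccati matrix from above, and the second gives a scalar differential inequality for the error. The geometry enters only through Lemma~\ref{lem:err}, which bounds the remainder by a constant multiple of $|\eps|(|\eps|+|\Delta_1^\vee|)$ for every trajectory and every input.

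\section*{Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Lemmas \ref{lem:phi} and \ref{lem:psi}}

For $Y=(B,a')$ and $X=(A,a)$,
\begin{equation*}
(Z^Y)^X=(BA)^{-1}(Z-a'-BaB^{-1})BA=Z^{YX},
\end{equation*}
and $Z^{(I,0)}=Z$. Hence each component of $\phi$ and of $\psi$ is a right action. Since $(T,-TbT^{-1})$ sends $(I,0)$ to $(T,b)$, the action $\phi$ is transitive. \qed

\subsection{Proof of Theorem \ref{th:equi}}

We have $(w+N)^X-b^X=A^{-1}(w+N-b)A$. So, writing $f(\xi,u)=(\dot T,\dot b)$, Equ.~\eqref{eq:sys} gives
\begin{equation*}
f(\phi_X(\xi),\psi_X(u))=(\dot TA,\ A^{-1}\dot bA).
\end{equation*}
This is the derivative of $\phi_X(\xi)=(TA,b^X)$. \qed

\subsection{Proof of Theorem \ref{th:lift}}

Differentiating $\phi_\xi$ gives $\td\phi_\xi[\Lambda]=(T\Lambda_1,\,[b,\Lambda_1]-\Lambda_2)$. This map is invertible, and solving $\td\phi_\xi[\Lambda]=f(\xi,u)$ yields the stated formulas. Let $\xi'=\phi_X(\xi)$. The derivative of $\phi_{\xi'}(X^{-1}YX)=\phi_X(\phi_\xi(Y))$ at $Y=(I,0)$, together with Theorem~\ref{th:equi}, gives
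\begin{equation*}
\td\phi_{\xi'}[\Ad_{X^{-1}}\Lambda(\xi,u)]=f(\xi',\psi_X(u)).
\end{equation*}
By uniqueness, $\Ad_{X^{-1}}\Lambda(\xi,u)=\Lambda(\xi',\psi_X(u))$. \qed

\subsection{Proof of Lemma \ref{lem:err}}

By the definitions of $\eta$ and $e_2$,
\begin{equation}\label{eq:eta}
\hat A(w+N-b)\hat A^{-1}=\eta-D-e_2 .
\end{equation}
The product rule, \eqref{eq:sys} and~\eqref{eq:filter} then give
\begin{align*}
\dot e_1&=[D,e_1]-e_1(e_2+\Delta_1),\\
\dot e_2&=[\eta,e_2]+\Delta_2+[\Delta_1,e_2].
\end{align*}
The signal $\eta$ has cancelled from the first equation. In coordinates that equation reads
\begin{equation*}
\dot\eps_1=F(\eps_1)-J(\eps_1)(\eps_2+\Delta_1^\vee),
\end{equation*}
where $F$ and $J$ are smooth on the closed unit ball and depend only on $\bm g$. As $e_1=I+\eps_1^\wedge+O(|\eps_1|^2)$, Taylor's theorem gives $F(\eps_1)=\Ups\eps_1+O(|\eps_1|^2)$ and $J(\eps_1)=I+O(|\eps_1|)$. In the second equation, the only term left for the remainder is the bilinear one, $[\Delta_1,e_2]$. Hence $\dot\eps=\At\eps-(\Delta_1^\vee,-\Delta_2^\vee)+r$ with $r$ as claimed. Now substitute~\eqref{eq:inn}, in which $\log(y\hat A^{-1})^\vee=\Cm\eps$. \qed

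\subsection{Proof of Theorem \ref{th:stab}}

We work on $[0,t_*)$. Equ.~\eqref{eq:ric} has the form $\dot\Sig=H\Sig+\Sig H^\top+\Pm$ with $H=\At-\frac12\Sig\Cm^\top\Qm^{-1}\Cm$, so $\Sig$ is positive definite by variation of constants. For any curve with $\dot x=\At x+d$, put $z=\Sig^{-1}x$ and $\calL=x^\top\Sig^{-1}x$. In $\dot\calL=2z^\top\dot x-z^\top\dot\Sig z$ the terms containing $\At$ cancel, leaving
\begin{equation}\label{eq:id}
\boxed{\ \dot\calL=2z^\top d-z^\top\Pm z+(\Cm x)^\top\Qm^{-1}\Cm x .\ }
\end{equation}

\emph{First curve: $d=\Pm z$.}
Fix $t$ and let $s=\max(0,t-\ell)$. Take any end value $x(t)$ with $\calL(t)=1/k$, and solve the linear equation $\dot x=(\At+\Pm\Sig^{-1})x$ on $[s,t]$. By~\eqref{eq:id},
\begin{equation*}
\dot\calL=d^\top\Pm^{-1}d+(\Cm x)^\top\Qm^{-1}\Cm x .
\end{equation*}
Integrating, and writing $\|\cdot\|$ for the norm of $L^2[s,t]$,
\begin{equation*}
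k\calL(s)+\|d\|^2+\|\Cm x\|^2\le1 .
\end{equation*}
Let $\bar x$ be the free solution with $\bar x(s)=x(s)$. Variation of constants and~\eqref{eq:growth} give $|x-\bar x|\le k\int_s^t|d|\le k\sqrt\ell$ on $[s,t]$. If $s=0$, then $|x(s)|^2\le k\calL(0)\le1$. If $s>0$, then \eqref{eq:gram} gives $|x(s)|\le k\|\Cm\bar x\|\le k(1+k\ell)$. In both cases
\begin{equation*}
|x(t)|\le m:=k^2(1+k\ell)+k\sqrt\ell .
\end{equation*}
So the ellipsoid $x^\top\Sig(t)^{-1}x=1/k$ lies in the ball of radius $m$. That is, $\Sig(t)\le\sigma I$ with $\sigma=km^2$.

\emph{Second curve: $x=\eps$.}
The bound on $\Sig$ gives
\begin{equation*}
|\eps|^2\le\sigma\calL,\qquad \calL=z^\top\Sig z\le\sigma|z|^2,
\end{equation*}
and $|\Delta_1^\vee|\le k\sigma|\eps|$. By Lemma~\ref{lem:err}, $d=r-\Sig\Cm^\top\Qm^{-1}\Cm\eps$ and $|r|\le\beta\calL$, where $\beta=c\sigma(1+k\sigma)$. Now \eqref{eq:id} becomes
\begin{align*}
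\dot\calL&=2z^\top r-z^\top\Pm z-(\Cm\eps)^\top\Qm^{-1}\Cm\eps\\
&\le2k|r|^2-\frac{|z|^2}{2k}\ \le\ 2k\beta^2\calL^2-\frac{\calL}{2k\sigma}.
\end{align*}
Hence $\dot\calL\le-\calL/(4k\sigma)$ whenever $\calL\le\calL_0:=1/(8k^2\beta^2\sigma)$. Set $\varrho^2=\calL_0/k$. Then $\calL(0)\le k|\eps(0)|^2<\calL_0$, so $\calL$ stays below $\calL_0$ and decays at this rate. The stated estimate follows on $[0,t_*)$, with $\kappa=\sqrt{k\sigma}$ and $\lambda=1/(8k\sigma)$.

Finally, suppose that $t_*<\infty$. The true state exists for all time, since $b$ is an integral of $\tau$ and the equation for $T$ is linear. We have $|\eps|^2\le\sigma\calL_0\le1/8$, so $\hat A=e_1^{-1}T$ and $\hat a=e_2-\hat Ab\hat A^{-1}$ are bounded on $[0,t_*)$, as is $\Sig$. The solution thus stays in a compact subset of the region $\{e\in\calU\}$, where \eqref{eq:filter} is defined for every symmetric $\Sig$. It therefore extends beyond $t_*$, a contradiction. \qed

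\subsection{Proof of Remarks \ref{rem:def} and \ref{rem:unif}}

The $3\times3$ diagonal blocks of $\At$ are zero or skew-symmetric, so its transition matrices have determinant one. If such a matrix has norm at most $K$, its inverse therefore has norm at most $K^{17}$. Bounds on forward and backward growth of free solutions are thus equivalent.

For bounded $\At$, \eqref{eq:growth} is Gronwall's inequality. Suppose instead that $E(t)=\int_t^{t+\ell}|\Cm x|^2$ lies between $\alpha|x(t)|^2$ and $\alpha'|x(t)|^2$ for all free solutions, with $\alpha>0$. Then $\dot E\ge-|x|^2\ge-E/\alpha$, so
\begin{equation*}
\alpha|x(s)|^2\le\alpha'\exp(\ell/\alpha)\,|x(t)|^2\qquad(s\le t\le s+\ell).
\end{equation*}
This bounds backward growth, and Remark~\ref{rem:def} follows.

For Remark~\ref{rem:unif}, note that \eqref{eq:id} implies $\dot\calL\le k(|d|^2+|x|^2)$ along any curve. Let $s=\max(0,t_0-\ell)$, let $\bar x$ be the free solution with $\bar x(t_0)=\eps(t_0)$, and take $x(t)=(1-(t_0-t)/\ell)\,\bar x(t)$ on $[s,t_0]$. Then $d=\bar x/\ell$, and $\calL(s)\le k|\bar x(s)|^2$ because $x(s)=0$ unless $s=0$. Integration gives
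\begin{equation*}
\calL(t_0)\le k^{35}(1+\ell+\ell^{-1})\,|\eps(t_0)|^2 .
\end{equation*}
Combine this with the decay of $\calL$ along $\eps$ from time $t_0$. \qed

\subsection{Proof of Corollary \ref{cor:bounded}}

By \eqref{eq:sys} and~\eqref{eq:eta},
\begin{equation*}
\eta=e_1^{-1}(\dot TT^{-1}-D)e_1+D+e_2 .
\end{equation*}
Since $e\in\calU$, the matrix $\At$ is bounded on $[0,t_*)$ by a constant that does not depend on the observer. Gronwall's inequality gives~\eqref{eq:growth}, with one constant for all $\ell\le1$.

For~\eqref{eq:gram} we use that the pair is in observable form, as in~\cite{krener}. The matrix $\Cm\At=[\,\Ups\ \ {-I}\,]$ is constant, so the second derivative of $\Cm x$ along a free solution is $\Cm\At^2x$. Writing $x(s)=(x_1,x_2)$, we obtain for $0\le\theta\le1$
\begin{equation*}
\Cm x(s+\ell\theta)=x_1+\ell\theta(\Ups x_1-x_2)+O(\ell^2|x(s)|).
\end{equation*}
The functions $1$ and $\theta$ are linearly independent, and the map $x\mapsto(x_1,\Ups x_1-x_2)$ is invertible. So the affine part has $L^2[0,1]$ norm at least $c'\ell|x(s)|$, with $c'>0$ depending only on $\bm g$. For a small fixed $\ell$ the remainder is at most half of this. After enlarging $k$, \eqref{eq:uo} holds and Theorem~\ref{th:stab} applies. \qed

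\end{document}
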